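# The exact threshold for one-sided Hamiltonian sparsity testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Bell sampling tests whether a Hamiltonian is zero without ever rejecting the zero Hamiltonian. We determine how much of this guarantee survives for sparsity testing, when finitely many time evolutions are interleaved with arbitrary quantum operations. Let $M\ge3$, and consider Hamiltonians of bounded norm on $n\ge M-1$ qubits. A tester that never rejects an $M$-sparse Hamiltonian, and detects those that are $\epsilon$-far from $K$-sparse, exists for every $\epsilon>0$ if and only if $K\ge 2^{M-1}$. Below this threshold, neither unlimited evolution time nor time reversal helps.

For $K=M$ and $\epsilon$ at most a quarter of the norm bound, every $q$-query tester rejects some $M$-sparse Hamiltonian with probability at least $\exp(-2^{\mathcal O(q)})$. With the other parameters fixed, a doubly exponential decay is attainable by forward evolution. Finally, a property given by a downward-closed family of Pauli supports has one-sided testers at every distance exactly when each maximal support is closed under double commutators.

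## 1 Introduction

Efficient algorithms for learning a Hamiltonian from its dynamics rely on structure, such as locality or a small number of Pauli terms [2, 3]. Hamiltonian property testing asks whether that structure is present [4, 5, 6]. A tester has *one-sided error* if it never rejects a Hamiltonian that has the property. A rejection by such a tester proves that the assumed model is wrong.

Sinha and Tong [1] consider Hamiltonians of spectral norm at most $L$. Their intolerant emptiness tester performs Bell sampling on $e^{-iHt}$ and rejects on any non-identity outcome, so it has one-sided error. Following the classical reduction of testing to learning [7], they then test $M$-sparsity by learning an approximation $\hat H$ and testing the emptiness of $H-\hat H$. This takes evolution time $\widetilde{\mathcal O}(LM^{1.5}/\epsilon+LM/\epsilon^2)$, but the resulting tester can err in both directions.

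For $L=1$, Kale and Kallaugher [8] have since reduced the time to $\widetilde{\mathcal O}(M/\epsilon^2)$, and their tester is also tolerant. Forward evolution time $\Omega(1/\epsilon^2)$ is necessary in large dimension for certification and locality testing [9, 10] and for sparsity testing [8]. These results concern two-sided error. To our knowledge, they leave open whether a better reduction could keep the one-sided guarantee of the emptiness tester.

In this work, we show that none can, and we locate the exact boundary. For $M\ge3$ and $n\ge M-1$, Theorem 1 gives a Hamiltonian with $2^{M-1}$ Pauli terms of equal size, and of Frobenius norm at least $L/\sqrt2$, that no one-sided $M$-sparsity tester ever rejects. Theorem 2 shows that this is the worst case: Bell sampling with an echo separates $M$-sparse Hamiltonians from those far from $2^{M-1}$-sparse, with one-sided error. Since $2^{M-1}=M$ for $M=1,2$, one-sided sparsity testing is possible for up to two terms and fails from three terms on.

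We then ask how small the probability $\alpha$ of a false rejection can be made. Repeating a tester costs $\mathcal O(\log(1/\alpha))$ queries. Theorems 3 and 4 show that the optimal number is
$$\Theta(\log\log(1/\alpha))$$
for fixed $M\ge3$ and fixed $\epsilon/L\le1/4$, with $n\ge M-1$ and false acceptance probability at most $1/3$. The lower bound allows queries of any duration and sign. The upper bound holds with forward evolution, with a constant doubly exponential in $M$. Time reversal makes the dependence on $M$ nearly linear.

The obstruction comes from non-commutativity. Theorem 5 classifies the downward-closed properties of the Pauli support that admit one-sided testers. Being a junta qualifies, as does consisting of at most $M$ commuting terms. Being $k$-local does not, for $2\le k<n$.

Several of our tools have earlier sources. Aaronson [11] used analyticity to rule out perfect completeness relative to a quantum oracle. Our Lemma 1 is a version, for families of Hamiltonians, of Chevalley's passage from a matrix to its replicas [12]. Theorem 3 combines Dirichlet approximation with an inequality of Turán type [13]. Testing the dimension of a span appears for Boolean functions in [14] and for Hamiltonians in [8]. Theorem 4 uses linear combinations of unitaries [15] and the arcsine series [16]; such combinations were used for Pauli sampling in [8, 17]. It also adapts the heralded inversion of a $d$-dimensional unitary from $d-1$ calls [18]. Theorem 5 uses the classical theory of Lie triple systems [19].

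Our lower bounds apply to the access model of [1] and to the stronger model of Section 2. They do not address control fields that act simultaneously with $H$. We also make no claim about the optimal evolution time for two-sided testing.

**Notations.** Pauli operators $\sigma_x$ are labeled by $x\in\mathbb F_2^{2n}$. Hamiltonians $H=\sum_{x\ne0}\mu_x\sigma_x$ are traceless. The *support* of $H$ is $\{x:\mu_x\ne0\}$, and $H$ is *$M$-sparse* if its support has at most $M$ elements. For an operator $A$ and a set $S$ of labels, $A_S$ is the part of $A$ supported on $S$.

We write $\tau$ for the normalized trace, $\|A\|_F=\tau(A^\dagger A)^{1/2}$, and $\|A\|_2$ for the spectral norm. Distances are measured in $\|\cdot\|_F$, and $\epsilon\le L$ throughout. We put $U(t)=e^{-iHt}$ and let $|\Phi\rangle$ denote $n$ Bell pairs. *Bell sampling* of a unitary $U$ measures $(U\otimes I)|\Phi\rangle$ in the Bell basis, and returns $x$ with probability $|\tau(\sigma_xU)|^2$.

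## 2 Rejection Amplitudes

A *tester* draws a random seed and then alternates between queries and $H$-independent quantum instruments with at most countably many outcomes. A query applies
$$C_H(t)=|0\rangle\langle0|\otimes I+|1\rangle\langle1|\otimes e^{-iHt},$$
where $t\in\mathbb R$ may depend on the seed and on earlier outcomes. Ancillas are unrestricted. We assume no bound on the evolution time or on the number of queries, only that each rejection occurs after finitely many queries. Our algorithms use only uncontrolled queries with $t>0$, unless we say otherwise.

We may assume that each outcome has one Kraus operator. For a fixed seed, a *rejecting branch* $b$ is a finite sequence of outcomes that ends in rejection. Its amplitude is a vector
$$\psi_b(H)=F_q\,C_H(t_q)\,F_{q-1}\cdots F_1\,C_H(t_1)\,F_0|0\rangle,$$
where $q$, the $t_j$ and the $F_j$ depend only on the seed and on $b$. Then
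$$\Pr[\text{reject }H]=\mathbb E_{\rm seed}\sum_b\|\psi_b(H)\|^2 .$$
The tester *never rejects* $H$ if this probability is zero.

**Fact 1.** *Let $\mathcal V$ be a real vector space of Hamiltonians. Suppose that a tester never rejects any $H\in\mathcal V$ with $\|H\|_2\le L$. Then, for almost every seed, every $\psi_b$ vanishes on all of $\mathcal V$.*

*Proof.* Take a countable dense subset of the ball of radius $L$ in $\mathcal V$. Outside a null set of seeds, every $\psi_b$ vanishes on this subset. Each $\psi_b$ is real analytic on $\mathcal V$, so it vanishes identically. ∎

Such a tester must also accept the eigenvectors of one member of $\mathcal V$ combined with the eigenvalues of others.

**Lemma 1 (Exchange of Spectra).** *Let $\mathcal V$ and the tester be as in Fact 1. Suppose that on a nonempty connected open set $\Omega\subseteq\mathcal V$ we can write*
$$H=\sum_{j=1}^r\lambda_j(H)\,\Pi_j(H),$$
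*where the $\lambda_j$ are real analytic and the $\Pi_j$ are continuous, mutually orthogonal projectors summing to $I$. Let $\Lambda\subseteq\mathbb R^r$ be the linear span of the vectors $\lambda(H)$ for $H\in\Omega$. Then the tester never rejects $\sum_j\theta_j\Pi_j(H)$, for any $H\in\Omega$ and $\theta\in\Lambda$.*

*Proof.* Fix a seed given by Fact 1 and a rejecting branch $b$. Expand each query in the projectors $\Pi_j(H)$ and collect equal exponentials. For $\theta\in\Lambda$ this gives
$$\psi_b\Big(\sum_j\theta_j\Pi_j(H)\Big)=\sum_{w}e^{-iw(\theta)}\,v_w(H).$$
Here $w$ runs over a finite set of distinct real linear functionals on $\Lambda$, which does not depend on $H$. The vectors $v_w(H)$ are continuous in $H$.

For $w\ne w'$, the analytic function $H\mapsto(w-w')(\lambda(H))$ is not identically zero on $\Omega$. So for a dense set of $H\in\Omega$, the numbers $w(\lambda(H))$ are pairwise distinct. For such $H$ and every real $s$, Fact 1 gives
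$$0=\psi_b(sH)=\sum_we^{-is\,w(\lambda(H))}\,v_w(H).$$
Exponentials with distinct frequencies are linearly independent, so every $v_w(H)$ is zero. By continuity, the $v_w$ vanish throughout $\Omega$. ∎

For the upper bounds we use the following consequence of Markov's inequality.

**Fact 2.** *Suppose that each round of a procedure makes progress with probability at least $p$, conditional on the past. Then $k$ steps of progress occur within $\lceil3k/p\rceil$ rounds with probability at least $2/3$.*

## 3 One-Sided Sparsity Testing

**Problem 1 (One-Sided Sparsity Testing).** *Given $K\ge M\ge1$ and a Hamiltonian with $\|H\|_2\le L$, accept with probability 1 if $H$ is $M$-sparse. Reject with probability at least $2/3$ if $H$ is at distance at least $\epsilon$ from every $K$-sparse Hamiltonian.*

For $K=M$, this is the sparsity testing problem of [1] with false rejections forbidden.

### 3.1 Lower Bound

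**Theorem 1.** *Let $M\ge3$ and $n\ge M-1$. There is a Hamiltonian $H_*$ with $\|H_*\|_2=L$ and the following properties.*

1. *It has exactly $2^{M-1}$ Pauli terms, whose coefficients have equal magnitude, at least $L\,2^{-M/2}$.*
2. *Any tester that never rejects an $M$-sparse Hamiltonian of norm at most $L$ also never rejects $H_*$.*

*Consequently, no tester solves Problem 1 when $K<2^{M-1}$ and*
$$\epsilon\le L\sqrt{\tfrac12-K2^{-M}}.$$
*In particular, none solves it when $K=M$ and $\epsilon\le L/\sqrt8$.*

*Proof.* Put $m=M-2$ and number the qubits from 0. Let $\mathcal V$ consist of the $M$-sparse Hamiltonians
$$H=gX_0+Z_0\Big(h_0+\sum_{i=1}^mh_iZ_i\Big),\tag{1}$$
and let $\Omega=\{g>0\}$. For $z\in\{\pm1\}^m$, define $x_z=h_0+\sum_ih_iz_i$ and $r_z=\sqrt{g^2+x_z^2}$. The hypotheses of Lemma 1 hold with
$$\lambda_{z,\pm}=\pm r_z,\qquad \Pi_{z,\pm}=\frac12\Big(I\pm\frac{gX_0+x_zZ_0}{r_z}\Big)\otimes|z\rangle\langle z| .$$

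We claim that the $2^m$ functions $r_z$ are linearly independent on $\Omega$. Fix $h_0=2^{m+1}$ and $h_i=2^{i-1}$, so that the $x_z$ are positive and distinct. For large $g$,
$$\sum_zc_zr_z=\sum_{k\ge0}\binom{1/2}{k}g^{1-2k}\sum_zc_zx_z^{2k}.$$
None of the binomial coefficients is zero. If the left side vanishes identically, then $\sum_zc_zx_z^{2k}=0$ for every $k\ge0$. The Vandermonde determinant then forces $c=0$, which proves the claim.

It follows that $\Lambda=\{\theta:\theta_{z,-}=-\theta_{z,+}\}$. Apply Lemma 1 at $H=\cos\vartheta\,X_0+\sin\vartheta\,Z_0$ with $|\vartheta|<\pi/2$. The tester never rejects
$$\varphi(Z_1,\dots,Z_m)\,(\cos\vartheta\,X_0+\sin\vartheta\,Z_0),\tag{2}$$
for any function $\varphi:\{\pm1\}^m\to\mathbb R$.

To define $H_*$, take $\vartheta=\pi/4$ and
$$\varphi=L\prod_{i=1}^{\lfloor m/2\rfloor}\frac{I+Z_{2i-1}+Z_{2i}-Z_{2i-1}Z_{2i}}2,$$
with an additional factor $(I+Z_m)/2$ if $m$ is odd. Each factor in the product is a controlled-$Z$ gate, so $\|H_*\|_2=L$.

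There are $2^{m+1}=2^{M-1}$ terms. Their coefficients have magnitude $L\,2^{-(M-1)/2}$ for even $m$ and $L\,2^{-M/2}$ for odd $m$. The squared distance from $H_*$ to the $K$-sparse Hamiltonians is therefore at least $L^2(2^{M-1}-K)2^{-M}$. For $K=M\ge3$, this is at least $L^2/8$. ∎

The proof only uses the fixed 2-local family (1). This has consequences for locality testing and for structure learning.

**Corollary 1.** *Let $n\ge2$, and restrict all inputs to norm at most $L$.*

1. *A tester that never rejects a 2-local Hamiltonian never rejects the weight-$n$ Hamiltonian $LX_0Z_1\cdots Z_{n-1}$.*
2. *Suppose that a procedure outputs a list of Pauli operators, and that on 3-sparse inputs it never lists one outside the support. Then, for every $y\ne0$, it never lists $\sigma_y$ on input $L\sigma_y$.*

*Proof.* For the first part, use (2) with $m=n-1$ and $\vartheta=0$. For the second, conjugate by a Clifford unitary so that $\sigma_y=X_0Z_1$, and regard listing $\sigma_y$ as a rejection. This never happens on the family (1) with $m=1$, so (2) applies with $\varphi=LZ_1$ and $\vartheta=0$. ∎

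Thus the spurious terms produced by the structure learning step of [1, 3] can be made rare, but they cannot be eliminated.

### 3.2 Upper Bound

We first extend the upper bound on the identity probability in [1, Theorem 1] to pairs of Hamiltonians, using the same cosine estimate.

**Lemma 2.** *Let $H,H'$ be traceless with spectral norm at most $L$, and let $t=1/(2L)$. Then both*
$$\|e^{-iHt}-e^{-iH't}\|_F^2\qquad\text{and}\qquad 1-|\tau(e^{iH't}e^{-iHt})|^2$$
*are at least $\|H-H'\|_F^2/(6L^2)$.*

*Proof.* Take spectral decompositions $H=\sum_i\lambda_i\Pi_i$ and $H'=\sum_j\lambda'_j\Pi'_j$. Let the random variable $\xi$ equal $\lambda_i-\lambda_j'$ with probability $\tau(\Pi_i\Pi_j')$. Then $|\xi|\le2L$, $\mathbb E\xi=0$ and $\mathbb E\xi^2=\|H-H'\|_F^2$.

With $\xi'$ an independent copy of $\xi$, the two quantities are $2\,\mathbb E[1-\cos t\xi]$ and $\mathbb E[1-\cos t(\xi-\xi')]$. Since $1-\cos u\ge u^2/3$ for $|u|\le2$, each is at least $\frac23t^2\,\mathbb E\xi^2$. ∎

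**Theorem 2.** *For all $n$, $M\ge1$ and $K\ge2^{M-1}$, Problem 1 can be solved with $\mathcal O(2^ML^2/\epsilon^2)$ forward queries and total evolution time*
$$T=\mathcal O(2^ML/\epsilon^2).$$
*If $K\ge2^M-1$, Bell sampling alone solves it with $T=\mathcal O(ML/\epsilon^2)$.*

*Proof.* Let $U=U(1/(2L))$ and $p=\epsilon^2/(6L^2)$. The tester has two stages.

In the first stage, we Bell-sample $U$ until the span $W$ of the outcomes has dimension $M$.

In the second stage, we try to discard each nonzero linear functional $\ell:W\to\mathbb F_2$. To test $\ell$, draw a Pauli operator $R$ uniformly subject to $R\sigma_xR=(-1)^{\ell(x)}\sigma_x$ for all $x\in W$. Such operators exist because the symplectic form is nondegenerate. Bell-sample the echo $RURU$, and discard $\ell$ if the outcome is nonzero. We reject if every functional is discarded within a fixed budget of rounds.

Suppose that $H$ has support $S$ with $|S|\le M$. Then $U$ is supported on the span of $S$. If the first stage finishes, $S$ is therefore a basis of $W$, and some $\ell$ equals 1 on all of $S$. For this $\ell$ we have $RHR=-H$, so $RURU=I$. This functional is never discarded, and the tester accepts.

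Now suppose that $H$ is $\epsilon$-far from $K$-sparse. Consider the first stage, where $\dim W<M$. Let $R$ be uniform among the Pauli operators that commute with all $\sigma_x$, $x\in W$. Each $\sigma_x$ with $x\notin W$ anticommutes with $R$ with probability $1/2$. By Lemma 2, the next sample lies outside $W$ with probability
$$\|U-U_W\|_F^2=\tfrac12\,\mathbb E\|U-RUR\|_F^2\ge\frac{\mathbb E\|H-RHR\|_F^2}{12L^2}=\frac{\|H-H_W\|_F^2}{6L^2}\ge p.\tag{3}$$
The last step uses the fact that $H_W$ is $K$-sparse.

In the second stage, the set $S_\ell=\{x\in W:\ell(x)=1\}$ has $2^{M-1}\le K$ elements. Each term of $H$ outside $S_\ell$ commutes with the chosen $R$ with probability at least $1/2$. Applying Lemma 2 with $H'=-RHR$, we discard $\ell$ with probability at least
$$\frac{\mathbb E\|H+RHR\|_F^2}{6L^2}\ge\frac{2\|H-H_{S_\ell}\|_F^2}{6L^2}\ge p.$$

Rejection requires $M+2^M-1\le2^{M+1}$ steps of progress, and each round uses at most two queries of duration $1/(2L)$. Fact 2 gives the stated bounds.

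If $K\ge2^M-1$, then (3) also holds for $\dim W=M$. It then suffices to reject when $\dim W$ reaches $M+1$. ∎

The tester for $K\ge2^{M-1}$ is summarized below.

**Algorithm 1: One-Sided Sparsity Testing**

*Require:* forward queries to $U(t)$; parameters $M,L,\epsilon$.

1. Set $U\leftarrow U(1/(2L))$ and $W\leftarrow\{0\}$.
2. For $\lceil36\cdot2^ML^2/\epsilon^2\rceil$ rounds:
   - If $\dim W<M$, Bell-sample $U$ and replace $W$ by its span with the outcome.
   - Otherwise, choose a surviving nonzero functional $\ell$, draw $R$ as above, and Bell-sample $RURU$. Discard $\ell$ if the outcome is nonzero. If no functional survives, return REJECT.
3. Return ACCEPT.

## 4 Sparsity Testing with Rare False Rejections

We now return to $K=M$ and allow a small probability of false rejection.

**Problem 2 (Asymmetric Sparsity Testing).** *Given $\alpha\in(0,1/3]$ and a Hamiltonian with $\|H\|_2\le L$, reject with probability at most $\alpha$ if $H$ is $M$-sparse. Reject with probability at least $2/3$ if $H$ is $\epsilon$-far from $M$-sparse.*

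### 4.1 Lower Bound

**Theorem 3.** *Let $M\ge3$, $n\ge M-1$ and $\epsilon\le L/4$. If a tester solves Problem 2 with at most $q\ge1$ queries, of arbitrary real durations, then*
$$\alpha\ge\exp(-Cq^25^q)$$
*for an absolute constant $C$. Hence $q\ge(1-o(1))\log_5\ln(1/\alpha)$ as $\alpha\to0$.*

The idea is that, at any $q$ given times, a certain far Hamiltonian evolves almost exactly like a sparse Hamiltonian of very large norm. We then bound the rejection amplitude at large norm by its values at norm at most $L$.

*Proof.* **The Hamiltonians.** Choose $M-2$ pairwise anticommuting Pauli operators $\gamma_i$ on qubits $2,\dots,M-2$. For $M=3$, take $\gamma_1=1$. Define
$$A=Z_0,\qquad\Gamma=Z_1,\qquad B=X_0\otimes\frac{\gamma_1+\dots+\gamma_{M-2}}{\sqrt{M-2}}.$$
These are Hermitian involutions. The operators $A$ and $B$ anticommute, and $\Gamma$ commutes with both. Put $E_\pm=(I\pm\Gamma)/2$, let $J_\theta=\cos\theta\,B+\sin\theta\,A$, and define
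$$G(u,r,\theta)=uE_-B+rE_+J_\theta .$$
If $u=r\cos\theta$, then $G=uB+\frac r2\sin\theta\,(A+\Gamma A)$ is $M$-sparse.

The far instance is
$$H_\circ=G(0,L,\pi/3)=\tfrac L4(B+\Gamma B)+\tfrac{\sqrt3L}4(A+\Gamma A).$$
It has norm $L$ and $2M-2$ terms. Its $M-2$ smallest terms have total squared weight $L^2/16$, so it is at distance $L/4$ from $M$-sparse.

Let $Q=64q\,4^q$. For $1\le k\le Q^q$, define
$$\nu_k=kQL,\qquad\theta_k=\arccos\frac{\nu_k}{L+2\nu_k},\qquad H_k=G(\nu_k,L+2\nu_k,\theta_k).$$
Each $H_k$ is $M$-sparse, with $\|H_k\|_2\le3LQ^{q+1}$. Also $0\le\frac12-\cos\theta_k\le1/(4Q)$, which gives $|\theta_k-\pi/3|\le1/(3Q)$.

**Matching the evolutions.** Pad the tester so that every branch makes exactly $q$ queries. Fix a seed and a rejecting branch $b$, with durations $t_1,\dots,t_q$. By Dirichlet's simultaneous approximation theorem, there is $k=k(b)\le Q^q$ for which every $t_j\nu_k$ is within $2\pi/Q$ of $2\pi\mathbb Z$.

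On the range of $E_-$, the evolutions under $H_k$ and $H_\circ$ at time $t_j$ differ by at most $2\pi/Q$. On the range of $E_+$, removing the factor $e^{-2it_j\nu_kJ_{\theta_k}}$ costs at most $4\pi/Q$. The remaining factor is
$$e^{-it_jLJ_{\theta_k}}=\cos(t_jL)\,I-i\sin(t_jL)\,J_{\theta_k},$$
and replacing $\theta_k$ by $\pi/3$ in it costs at most $1/(3Q)$. Therefore
$$\|C_{H_k}(t_j)-C_{H_\circ}(t_j)\|_2\le13/Q\qquad(j=1,\dots,q).\tag{4}$$

Since $k$ depends on the branch, we need an error bound that can be summed over branches. All the queries in (4) lie in the span of the 16 unitaries
$$\mathcal B=\{I,Z\}\otimes\big(\{I,\Gamma\}\cdot\{I,A,B,AB\}\big),$$
where the first factor acts on the control qubit. These are orthonormal with respect to $\|\cdot\|_F$.

Write $\psi_b[V_1,\dots,V_q]$ for the amplitude with the $j$th query replaced by $V_j$. This expression is multilinear. If the $V_j$ are unitary, then $\sum_b\|\psi_b[V_1,\dots,V_q]\|^2\le1$, because the sum is a probability. Hence the weights
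$$\omega_b=\sum_{V_1,\dots,V_q\in\mathcal B}\|\psi_b[V_1,\dots,V_q]\|^2$$
satisfy $\sum_b\omega_b\le16^q$.

For $V_j$ in the span of $\mathcal B$, the Cauchy–Schwarz inequality gives $\|\psi_b[V_1,\dots,V_q]\|\le\sqrt{\omega_b}\prod_j\|V_j\|_F$. Replacing the queries one at a time and using (4), we obtain
$$\|\psi_b(H_\circ)-\psi_b(H_{k(b)})\|\le\frac{13q}Q\sqrt{\omega_b}.\tag{5}$$

**Returning to norm $L$.** The operator $|1\rangle\langle1|\otimes H_k$ has at most five distinct eigenvalues. Thus $s\mapsto\psi_b(sH_k)$ is a sum of at most $N=5^q$ exponentials with real frequencies. Put $m=3NQ^{q+1}$. Lemma 3 in Appendix A gives
$$\|\psi_b(H_k)\|^2\le(2m)^{2N}\sum_{j=0}^{N-1}\big\|\psi_b\big(\tfrac jmH_k\big)\big\|^2.\tag{6}$$
Each $\frac jmH_k$ is $M$-sparse with norm at most $L$, so it is rejected with probability at most $\alpha$. The list of these $NQ^q$ Hamiltonians depends on neither the seed nor the branch.

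Combine (5) and (6), and bound the term with $k=k(b)$ by the sum over all $k$. Summing over branches and averaging over seeds yields
$$\frac23\le\Pr[\text{reject }H_\circ]\le2\Big(\frac{13q}Q\Big)^216^q+2(2m)^{2N}NQ^q\,\alpha .$$
The first term on the right is less than $1/6$. Hence $1/\alpha\le4NQ^q(2m)^{2N}$. Since $\ln(2m)=\mathcal O(q^2)$, the theorem follows. ∎

### 4.2 Upper Bound

**Theorem 4.** *For all $n$ and $M\ge1$, Problem 2 can be solved in either of the following ways.*

1. *With time reversal, using*
$$\mathcal O\Big(\frac{ML^2}{\epsilon^2}\log\log\frac{ML}{\epsilon\alpha}\Big)$$
*queries and total evolution time $\mathcal O\big(\frac{ML}{\epsilon^2}\log\frac{ML}{\epsilon\alpha}\big)$.*
2. *With forward evolution only, using*
$$C_M\,\frac{L^2}{\epsilon^2}\log\log\frac{L}{\epsilon\alpha}$$
*queries, where $C_M=2^{2^{\mathcal O(M)}}$ depends only on $M$.*

*Proof.* **The sampler.** Let $t_0=1/(4L)$ and $m=2^\kappa-1$, for an integer $\kappa\ge1$ chosen below. The series $\arcsin u=\sum_{j\text{ odd}}a_ju^j$ has coefficients $0<a_j\le1$ that sum to $\pi/2$. Define
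$$f(y)=\sum_{j\le m,\ j\text{ odd}}a_j\sin^jy=\sum_{|k|\le m,\ k\text{ odd}}c_ke^{-iky}.$$
Then $\sum_k|c_k|\le\pi/2$. For $|y|\le1/2$, we have $|f(y)|\le1$ and $|f(y)-y|\le2^{-m}$.

Take two system registers, each holding half of a copy of $|\Phi\rangle$, and a $\kappa$-qubit register holding the integer $(m+k)/2$. Make $\kappa$ queries, of durations $2t_0,4t_0,\dots,2^\kappa t_0$. Controlled swaps send each query to the first or the second register, according to the corresponding bit of the integer. This applies $U((m+k)t_0)\otimes U((m-k)t_0)$ coherently in $k$.

With $V=U(mt_0)$, a linear combination of unitaries therefore implements, on a heralded outcome, the operator
$$\frac2\pi\,(V\otimes V)\,f\big(t_0(H\otimes I-I\otimes H)\big).$$

Next we undo $V$ on the first register. With time reversal, we apply $V^{-1}$ and set $\beta=1$. With forward evolution, we apply the heralded operator $\mathcal I(V)/\beta$ from Lemma 4 in Appendix B. In both cases, write the product of this operator with $V$ as $(\zeta I+\Delta)/\beta$, where $|\zeta|=1$. The operator $\Delta$ commutes with $H$. We can take $\Delta=0$ if time reversal is used or if $H$ is $M$-sparse.

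The heralded state is $2/(\pi\beta)$ times a vector within distance $2^{-m}+\|\Delta\|_F$ of
$$\zeta t_0\,(H\otimes V-I\otimes VH)\,|\Phi\rangle|\Phi\rangle .$$
We measure the first pair in the Bell basis, and treat a failed herald as outcome 0. The term $I\otimes VH$ contributes only to outcome 0. So for every set $S$ of nonzero labels,
$$\Big|\frac{\pi\beta}2\sqrt{\Pr[x\in S]}-t_0\|H_S\|_F\Big|\le2^{-m}+\|\Delta\|_F.\tag{7}$$

**The test.** Put $p=(t_0\epsilon/(\pi\beta))^2$ and $N=\lceil3(M+1)/p\rceil$. Choose the least $\kappa$ for which
$$2^{-m}\le\min\{t_0\epsilon/4,\ \sqrt{\alpha/N}\}.$$
Run the sampler $N$ times, and reject if more than $M$ distinct nonzero labels appear.

If $H$ is $M$-sparse, (7) shows that a run returns a nonzero label outside the support with probability at most $4^{-m}$. The test thus rejects with probability at most $N4^{-m}\le\alpha$.

Suppose instead that $H$ is $\epsilon$-far from $M$-sparse and that $\|\Delta\|_F\le t_0\epsilon/4$. While at most $M$ nonzero labels have appeared, (7) shows that a new one appears with probability at least $p$. By Fact 2, the test rejects with probability at least $2/3$.

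With time reversal, each run takes $\kappa+1$ queries and time $3mt_0$. Since $m=\mathcal O(\log(ML/(\epsilon\alpha)))$, part 1 follows.

**Controlling $\Delta$ with forward evolution.** Put $D=2^M$ and $\eta=t_0\epsilon/(8\beta D)$. Before the test, Bell-sample $V$ a total of $\lceil3(M+1)/\eta^2\rceil$ times, and reject if the outcomes span more than $M$ dimensions. This step never rejects an $M$-sparse Hamiltonian.

If $\|V-V_W\|_F\ge\eta$ for every subspace $W$ of dimension at most $M$, this step rejects with probability at least $2/3$, by Fact 2. Otherwise Lemma 4 gives $\|\Delta\|_F\le2\beta D\eta=t_0\epsilon/4$, so the preceding analysis applies. Each run now takes $\kappa+D-1$ forward queries. Since $\beta\le4^D$, part 2 follows. ∎

**Algorithm 2: Asymmetric Sparsity Testing**

*Require:* queries to $U(t)$; parameters $M,L,\epsilon,\alpha$.

1. Set $N,m,\eta$ as in the proof, and $V\leftarrow U(m/(4L))$.
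2. If only forward evolution is available, Bell-sample $V$ a total of $\lceil3(M+1)/\eta^2\rceil$ times. Return REJECT if the span has dimension greater than $M$.
3. Run the sampler $N$ times. Return REJECT if more than $M$ distinct nonzero labels appear.
4. Return ACCEPT.

We do not know whether $C_M$ can be made polynomial in $M$.

## 5 Testing Other Support Properties

Fix $n$, and let $\mathfrak F$ be a nonempty family of sets of nonzero labels that is closed under taking subsets. Let $\mathcal V_S$ be the real span of $\{\sigma_x:x\in S\}$.

**Problem 3 (One-Sided Support Testing).** *Given a Hamiltonian with $\|H\|_2\le L$, accept with probability 1 if its support belongs to $\mathfrak F$. Reject with probability at least $2/3$ if $H$ is $\epsilon$-far from every $\mathcal V_S$ with $S\in\mathfrak F$.*

Call $S$ *closed under double commutators* if $[[\sigma_x,\sigma_y],\sigma_z]\in\mathcal V_S$ for all $x,y,z\in S$.

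**Theorem 5.** *If every maximal member of $\mathfrak F$ is closed under double commutators, then for every $\epsilon>0$, Problem 3 can be solved with a bounded number of forward queries. The bound may depend on $n$, $\mathfrak F$ and $\epsilon/L$. Otherwise, for all sufficiently small $\epsilon>0$, no tester solves Problem 3.*

*Proof.* **Necessity.** Suppose that a maximal $S\in\mathfrak F$ is not closed. A double commutator $[[P_1,P_2],P_3]$ of Pauli operators is nonzero exactly when $P_1$ and $P_2$ anticommute and $P_3$ anticommutes with just one of them. It is then proportional to $P_1P_2P_3$.

So $S$ contains Pauli operators $A,A',B$ such that $A$ and $A'$ commute, $B$ anticommutes with both, and $\Gamma B\notin\mathcal V_S$, where $\Gamma=AA'$. Define $E_\pm$ and $J=J_{\pi/3}$ from $A,B,\Gamma$ as in Section 4.1, and put
$$H_0=E_-B+2E_+J=B+\tfrac{\sqrt3}2(A+A')\in\mathcal V_S .$$

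For any $H$, let $\mathcal E_H(B)=\sum_j\Pi_jB\Pi_j$, where the $\Pi_j$ are the spectral projectors of $H$. The operator $H_0$ has eigenvalues $\pm1$ and $\pm2$. The compressions of $B$ to the corresponding eigenspaces are the scalars $\pm1$ and $\pm\frac12$. Thus
$$\mathcal E_{H_0}(B)=E_-B+\tfrac12E_+J,$$
whose coefficient on $\Gamma B$ is $-3/8$.

The number of distinct eigenvalues of $H$ is the rank of the matrix $(\tau(H^{i+j}))_{0\le i,j<2^n}$. It is therefore maximal on a dense open subset $\Omega_0\subseteq\mathcal V_S$. Near each $H\in\Omega_0$, the distinct eigenvalues and their projectors are real analytic, so Lemma 1 applies.

Differentiate $H\Pi_j=\lambda_j\Pi_j$ in the direction $B$ and multiply on the left by $\Pi_j$. This gives $\Pi_jB\Pi_j=(\partial_B\lambda_j)\Pi_j$. The vector $\partial_B\lambda$ lies in $\Lambda$. Hence a one-sided tester never rejects any linear combination of $H$ and $\mathcal E_H(B)$.

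Take a sequence of Hamiltonians $H\in\Omega_0$ with support exactly $S$ that converges to $H_0$. Along a subsequence, their spectral projectors converge to a refinement of those of $H_0$. Since $B$ compresses to a scalar on each eigenspace of $H_0$, we have $\mathcal E_H(B)\to\mathcal E_{H_0}(B)$ along this subsequence.

For some such $H$ and small $s\ne0$, the support of $H+s\,\mathcal E_H(B)$ therefore contains both $S$ and the label of $\Gamma B$. By maximality, this support is not in $\mathfrak F$. After rescaling, we obtain a Hamiltonian of norm at most $L$, at positive distance from the property, that no one-sided tester rejects.

**Sufficiency.** It is enough to test a single $\mathcal V_S$ with $S$ closed. We can then amplify the testers for all maximal $S$ and reject only if all of them reject.

Let $\mathfrak p=i\mathcal V_S$, $\mathfrak k=[\mathfrak p,\mathfrak p]$ and $d=2^n$. Closure gives $[\mathfrak k,\mathfrak p]\subseteq\mathfrak p$, and the Jacobi identity gives $[\mathfrak k,\mathfrak k]\subseteq\mathfrak k$. So $\mathfrak g=\mathfrak p+\mathfrak k$ is a Lie subalgebra of $\mathfrak{su}(d)$. All three spaces are spanned by multiples of Pauli operators.

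We construct finitely many polynomials in the entries of the matrix $O=e^{\operatorname{ad}X}$, for $X\in\mathfrak{su}(d)$. They will vanish for $X\in\mathfrak p$, and their differentials at $X=0$ will have common kernel $\mathfrak p$.

First, the connected group $\mathcal G$ generated by $\mathfrak g$ is compact. Indeed, $\mathfrak g$ is the direct sum of its center and the semisimple algebra $[\mathfrak g,\mathfrak g]$, and the latter generates a compact group by Weyl's theorem [19]. The center is invariant under Pauli conjugation. It is therefore spanned by multiples of commuting Pauli operators, and generates a torus.

A compact real matrix group is algebraic, and its Lie algebra is the common kernel of the differentials at $I$ of the polynomials vanishing on it [20]. Applied to $\operatorname{Ad}\mathcal G$, this gives finitely many polynomials that vanish for $X\in\mathfrak g$ and whose differentials have common kernel $\mathfrak g$.

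Second, $\mathfrak a=\mathfrak p\cap\mathfrak k$ is an ideal of $\mathfrak g$. Its orthogonal complement in $\mathfrak g$ is an ideal $\mathfrak b=\mathfrak p_0\oplus\mathfrak k_0$, where $\mathfrak p_0=\mathfrak p\cap\mathfrak b$ and $\mathfrak k_0=\mathfrak k\cap\mathfrak b$. Let $\Theta$ act as $-1$ on $\mathfrak p_0$, as $+1$ on $\mathfrak k_0$, and as $0$ on $\mathfrak b^\perp$. Then $\operatorname{ad}X$ anticommutes with $\Theta$ for $X\in\mathfrak p$, and commutes with it for $X\in\mathfrak k$.

We add the entries of $O\Theta O-\Theta$ to our list. They vanish for $X\in\mathfrak p$. For $X=X_1+X_2$ with $X_1\in\mathfrak p$ and $X_2\in\mathfrak k_0$, their differential is $2\Theta\operatorname{ad}X_2$. If this is zero, then $X_2$ commutes with $\mathfrak b$. It also commutes with $\mathfrak a$, so it is central in $\mathfrak g$. But $X_2\in[\mathfrak g,\mathfrak g]$, so $X_2=0$. The common kernel is therefore $\mathfrak p$.

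Let $\mathbf P$ be the vector of all these polynomials, and take $X=-iHt$. Taylor's theorem gives constants $c,c'>0$ such that, for $0<tL\le1$,
$$\|\mathbf P(O)\|\ge ct\operatorname{dist}(H,\mathcal V_S)-c't^2L^2 .$$
We can thus fix $t$ so that $\mathbf P(O)=0$ on $\mathcal V_S$ and $\|\mathbf P(O)\|\ge ct\epsilon/2$ on all $\epsilon$-far inputs.

It remains to measure $\mathbf P$. The entries of $O$ are $\tau(\sigma_xU\sigma_yU^{-1})$ with $U=U(t)$. By the adjugate formula, multiplying an entry by $\det U$ gives a homogeneous polynomial of degree $d$ in the entries of $U$. If $k$ bounds the degrees in $\mathbf P$, each $P_i(O)(\det U)^k$ is therefore homogeneous of degree $kd$. It can be written as
$$\langle v_i|\big((U\otimes I)|\Phi\rangle\big)^{\otimes kd}$$
for a fixed vector $v_i$.

Prepare this tensor power with $kd$ forward queries, and reject if it is found in the span of the $v_i$. The rejection probability is zero on $\mathcal V_S$. It is bounded below on far inputs, because $|\det U|=1$. Repetition completes the proof. ∎

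Subspaces of $\mathbb F_2^{2n}$, with 0 removed, are closed under double commutators. So are commuting sets and the set of weight-one Pauli operators. Juntas, bounded Pauli dimension, commuting $M$-sparse Hamiltonians and 1-locality thus all admit one-sided testers. For $2\le k<n$, the operators $Z_0\cdots Z_{k-1}$, $X_0$ and $Z_0Z_k$ have a double commutator of weight $k+1$, so $k$-locality does not.

## References

[1] S. D. Sinha and Y. Tong. Improved Hamiltonian learning and sparsity testing through Bell sampling. arXiv preprint, 2025.

[2] H.-Y. Huang, Y. Tong, D. Fang, and Y. Su. Learning many-body Hamiltonians with Heisenberg-limited scaling. *Physical Review Letters*, 130:200403, 2023.

[3] H.-Y. Hu, M. Ma, W. Gong, Q. Ye, Y. Tong, S. T. Flammia, and S. F. Yelin. Ansatz-free Hamiltonian learning with Heisenberg-limited scaling. arXiv preprint, 2025.

[4] A. Bluhm, M. C. Caro, and A. Oufkir. Hamiltonian property testing. arXiv:2403.02968, 2024.

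[5] S. Arunachalam, A. Dutt, and F. Escudero Gutiérrez. Testing and learning structured quantum Hamiltonians. In *STOC*, 2025. arXiv:2411.00082.

[6] J. Kallaugher and D. Liang. Hamiltonian locality testing via Trotterized postselection. arXiv:2505.06478, 2025.

[7] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45(4):653–750, 1998.

[8] A. Kale and J. Kallaugher. Hamiltonian property testing via block encoding. arXiv:2611.41431, 2026.

[9] F. Escudero Gutiérrez, J. Lee, and S. Zur. Hamiltonian locality testing and certification do not achieve the Heisenberg limit. arXiv:2610.03205, 2026.

[10] R. R. Allen, M. C. Caro, Y. Chen, T. Gur, and A. Lowe. The power of time reversal in Hamiltonian property testing. arXiv:2610.04996, 2026.

[11] S. Aaronson. On perfect completeness for QMA. *Quantum Information and Computation*, 9:81–89, 2009.

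[12] C. Chevalley. A new kind of relationship between matrices. *American Journal of Mathematics*, 65:521–531, 1943.

[13] P. Turán. *On a New Method of Analysis and Its Applications*. Wiley, 1984.

[14] P. Gopalan, R. O'Donnell, R. A. Servedio, A. Shpilka, and K. Wimmer. Testing Fourier dimensionality and sparsity. *SIAM Journal on Computing*, 40(4):1075–1100, 2011.

[15] A. M. Childs and N. Wiebe. Hamiltonian simulation using linear combinations of unitary operations. *Quantum Information and Computation*, 12:901–924, 2012.

[16] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. In *STOC*, 2019.

[17] A. Zhao. Learning the structure of any Hamiltonian from minimal assumptions. In *STOC*, 2025.

[18] M. T. Quintino, Q. Dong, A. Shimbo, A. Soeda, and M. Murao. Reversing unknown quantum transformations: universal quantum circuit for inverting general unitary operations. *Physical Review Letters*, 123:210502, 2019.

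[19] S. Helgason. *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.

[20] A. L. Onishchik and E. B. Vinberg. *Lie Groups and Algebraic Groups*. Springer, 1990.

## Appendix A Extrapolation of Exponential Sums

The following is a weak form of Turán's inequality [13]. Its constant does not depend on the frequencies.

**Lemma 3.** *Let $F(s)=\sum_{l=1}^Ne^{i\omega_ls}v_l$, with real $\omega_l$ and vectors $v_l$. For every integer $m\ge1$,*
$$\|F(1)\|\le(2m)^N\max_{0\le j<N}\|F(j/m)\|.$$

*Proof.* Put $z_l=e^{i\omega_l/m}$. By Newton's interpolation formula, the remainder of $z^m$ modulo $\prod_l(z-z_l)$ is
$$\rho(z)=\sum_{k=0}^{N-1}h_{m-k}(z_1,\dots,z_{k+1})\prod_{l=1}^k(z-z_l).$$
Here $h_{m-k}$ is the complete homogeneous symmetric polynomial, which has $\binom mk$ monomials and is zero for $k>m$.

Since $|z_l|=1$, the coefficients of $\rho(z)=\sum_{j<N}\rho_jz^j$ satisfy
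$$\sum_j|\rho_j|\le\sum_{k<N}\binom mk2^k\le(2m)^N.$$
Finally, $z_l^m=\rho(z_l)$ for each $l$, so $F(1)=\sum_j\rho_jF(j/m)$. ∎

## Appendix B Heralded Inversion

**Lemma 4.** *Let $D=2^M$. There are a constant $1\le\beta\le4^D$ and a circuit making $D-1$ calls to an $n$-qubit unitary $V$ that implements an operator $\mathcal I(V)/\beta$ on a heralded outcome. The operator $\mathcal I(V)$ is a linear combination of powers of $V$. For every subspace $W\subseteq\mathbb F_2^{2n}$ of dimension at most $M$, there is a phase $\zeta$ such that*
$$\|\mathcal I(V)V-\zeta I\|_F\le2\beta D\,\|V-V_W\|_F .$$

*Proof.* Newton's identities express the $j$th elementary symmetric polynomial in terms of the power sums $p_k$. Let $e_j(V)$ be the result of substituting $p_k=D\,\tau(V^k)$, and define
$$\mathcal I(V)=\sum_{j=0}^{D-1}(-1)^je_j(V)\,V^{D-1-j}.$$
This is a linear combination of monomials $\tau(V^{k_1})\cdots\tau(V^{k_r})V^{k_0}$ with $k_0+\dots+k_r=D-1$.

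Let $\beta$ be the sum of the absolute values of the coefficients. Removing the signs from the expansion of $e_j$ gives that of the complete symmetric polynomial $h_j$. Hence
$$\beta=\sum_{j<D}\binom{D+j-1}j=\binom{2D-1}{D-1}\le4^D.$$

To implement a monomial, prepare $D-1$ fresh copies of $|\Phi\rangle$. Send $k_0$ calls to the target register and $k_i$ calls to half of the $i$th copy. Then project all the copies onto $|\Phi\rangle$. Every monomial uses $D-1$ calls, so the routing can be done by controlled swaps. A linear combination of these circuits implements $\mathcal I(V)/\beta$.

Suppose first that $V$ lies in the algebra $\mathcal A=\operatorname{span}_{\mathbb C}\{\sigma_x:x\in W\}$, whose dimension divides $D$. Left multiplication by $V$ is unitary on $\mathcal A$, and its $k$th power has normalized trace $\tau(V^k)$. A direct sum of copies of this map is a $D\times D$ unitary $\tilde V$ with $\operatorname{Tr}\tilde V^k=D\,\tau(V^k)$. The Cayley–Hamilton identity for $\tilde V$, applied to $I\in\mathcal A$, gives
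$$\mathcal I(V)V=(-1)^{D+1}\det(\tilde V)\,I,$$
which is a phase times the identity.

For general $V$, let $V'\in\mathcal A$ be a unitary polar factor of $V_W$. It is a nearest unitary to $V_W$, so $\|V-V'\|_F\le2\|V-V_W\|_F$. By telescoping, each monomial of $\mathcal I(V)V$ is $D$-Lipschitz in $\|\cdot\|_F$ on unitaries. Therefore
$$\|\mathcal I(V)V-\mathcal I(V')V'\|_F\le2\beta D\,\|V-V_W\|_F,$$
and $\mathcal I(V')V'$ is a phase times the identity. ∎
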